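\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Bloc}{B_h^{\rm loc}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{A contrast- and domain-robust preconditioner for linear finite element discretizations of a class of heterogeneous nonlocal diffusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
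\maketitle

\begin{abstract}
We study continuous piecewise linear discretizations of volume-constrained nonlocal diffusion on shape-regular simplicial meshes. The kernel is symmetric and nonnegative, but need not be integrable or translation invariant. A lumping rule applied to each bond turns the stiffness matrix into a graph Laplacian. Under a nondegeneracy condition on the kernel at the scale of the elements, we prove that the two matrices are spectrally equivalent. The bounds depend only on the dimension, the shape regularity and the two constants in that condition, and not on the domain. Known Laplacian solvers then give a preconditioner with bounded condition number that is applied in linear time after a polynomial-time setup. The condition holds uniformly for the kernel class of Lu, Nie, Zhang and Zhang. It also holds uniformly for additively symmetrized, radially nonincreasing kernels whose horizon, order and strength jump arbitrarily between elements. In addition, we extend the two-term preconditioner of those authors to graded meshes and to Lipschitz horizon functions of any size, assuming a local form of their kernel bounds and an exterior density condition on the domain. An example shows that its dependence on the domain cannot be removed.
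\end{abstract}

\section{Introduction}
In a nonlocal diffusion model, two points $x$ and $y$ exchange mass through a bond of strength $\gamma(x,y)$, and boundary conditions are replaced by constraints on a set of positive volume \cite{DGLZ}. For a homogeneous medium, $\gamma$ is a fixed profile scaled by a horizon $\delta$. Many models are not of this form. The horizon or the fractional order may jump across a material interface \cite{DG,GDCGB}, each point may carry its own horizon \cite{RZCR}, or the horizon may shrink to zero at the boundary \cite{SD,CLQ}. A solver for such problems should be insensitive to these variations as well as to the mesh size $h$.

Uniform solver estimates are available mainly for translation-invariant kernels. Multigrid methods and $\tau$-preconditioners have been analyzed on structured grids \cite{CD,ZSSZ}. For the fractional Laplacian on bisection meshes there are optimal multilevel preconditioners \cite{FMP}, versions that are uniform in the order \cite{BNWX}, and a uniformly contractive multigrid method \cite{FHMP}. The work closest to ours is that of Lu, Nie, Zhang and Zhang \cite{LNZZ}. They consider $G_h+\beta\delta^2D_h^{-1}$, the sum of a Poisson solver and a scaled inverse of the lumped mass matrix, and prove spectral bounds that are uniform in $h$ and $\delta$ \cite[Theorem 2.2]{LNZZ}. Their theorem requires a quasi-uniform mesh, a small constant horizon, and an integrable convolution kernel that is bounded below near the origin. Its constants depend on the domain, and its proof uses the Fourier transform. We are not aware of a bound for finite element matrices that is uniform in jumps of the horizon, the order and the conductivity.

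To obtain such a bound, we compare the stiffness matrix $A_h$ with a graph Laplacian $L_h$. If $\phi_i$ are the nodal basis functions, the edge between nodes $i$ and $j$ receives the weight
\begin{equation*}
\mu_{ij}=\iint\gamma(x,y)\min\bigl\{|\phi_i(x)-\phi_i(y)|^2,\ |\phi_j(x)-\phi_j(y)|^2\bigr\}\,dy\,dx .
\end{equation*}
We call this rule \emph{bond lumping}. For local elliptic equations, the reduction of finite element systems to fast Laplacian solvers \cite{ST} is due to Boman, Hendrickson and Vavasis \cite{BHV}; see also \cite{ACST}. That reduction works one element at a time. In the nonlocal case, the horizon of a highly conducting region may cut a thin sliver out of an element, and the energy on the sliver does not control the nodal differences of that element. We recover them from neighboring elements by a maximal function estimate. A related property of linear elements is the stability of the diagonally scaled cut basis, studied by Reusken \cite{Reusken}.

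Our results are the following. They concern continuous piecewise linear elements on shape-regular meshes, which need not be quasi-uniform or nested.
\begin{itemize}
\item[(i)] If the kernel satisfies the nondegeneracy condition in Assumption \ref{ass:kernel}, then $A_h$ and $L_h$ are spectrally equivalent, with constants independent of the domain (Theorem \ref{thm:main}). With the factorization of \cite{LPS,KLPSS}, this gives a preconditioner $B_h$ such that
\begin{equation*}
\sigma\bigl(B_h^{1/2}A_hB_h^{1/2}\bigr)\subset[c,C].
\end{equation*}
It is computed in polynomial time and applied in $O(N)$ operations for $N$ unknowns. With \cite{KS}, a randomized variant is both computed and applied in time nearly linear in the size of $L_h$.
\item[(ii)] The condition holds, with uniform constants, for the kernel class of \cite{LNZZ} and all $\delta>0$. It also holds for $\gamma(x,y)=k(x,|x-y|)+k(y,|x-y|)$ when every material phase has its own, arbitrary, nonincreasing profile $k$. The phases may be single elements, or sets that cut through the mesh and satisfy a density condition (Proposition \ref{prop:classes} and Section \ref{sec:kernels}).
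\item[(iii)] The two-term preconditioner remains robust for Lipschitz horizon functions of any size, under a local form of the kernel bounds of \cite{LNZZ} and an exterior density condition on the domain (Theorem \ref{thm:twoterm}). This contains \cite[Theorem 2.2]{LNZZ}.
\item[(iv)] The two-term preconditioner cannot achieve (i): on a family of slit domains its condition number grows at least like $1/\delta$. We also show that the linear dependence of (i) on the mass constant in Assumption \ref{ass:kernel} cannot be improved by any choice of graph weights.
\end{itemize}

Section \ref{sec:form} introduces the discretization and states the theorems. Sections \ref{sec:cont} and \ref{sec:disc} contain the continuous and the discrete estimates, which are combined in Section \ref{sec:proofs}. Section \ref{sec:ex} gives the examples, and Section \ref{sec:concl} closes with the limitations of the analysis.

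\section{Nonlocal finite element formulation and robust preconditioners}\label{sec:form}
\subsection{Nonlocal diffusion problem}
We work in $\R^d$, $d\ge1$. Open balls are written $B(x,r)$, with $B(r)=B(0,r)$, $\omega_d=|B(1)|$ and $\omega_0=1$. The symbol $C_d$ stands for positive constants that depend only on $d$. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite, and $\sigma(X)$ is the spectrum of $X$.

Let $\Omega\subset\R^d$ be bounded and open. A kernel is a Borel function $\gamma:\R^d\times\R^d\to[0,\infty)$ with
\begin{equation}\label{eq:kernel}
\gamma(x,y)=\gamma(y,x),\qquad
\int_\Omega\int_{\R^d}\gamma(x,y)\min\{1,|x-y|^2\}\,dy\,dx<\infty .
\end{equation}
We consider, in the weak sense, the problem
\begin{equation*}
2\int_{\R^d}\gamma(x,y)\bigl(u(x)-u(y)\bigr)\,dy=f(x)\quad\text{in }\Omega,
\qquad u=0\quad\text{in }\R^d\setminus\Omega .
\end{equation*}
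Nonzero exterior data would change only the load vector. Functions on $\Omega$ are always extended by zero, and the bilinear form is
\begin{equation*}
a(u,v)=\int_{\R^d}\int_{\R^d}\gamma(x,y)\bigl(u(x)-u(y)\bigr)\bigl(v(x)-v(y)\bigr)\,dy\,dx .
\end{equation*}

The kernels treated in \cite{LNZZ} are
\begin{equation}\label{eq:LNZZ}
\gamma(x,y)=\delta^{-d-2}\rho\Bigl(\frac{y-x}{\delta}\Bigr),\qquad
\|\rho\|_{L^1}\le M_\rho,\qquad \rho\ge\rho_*>0\ \text{ a.e. in }B(r_*),
\end{equation}
where $0<r_*\le1$ and $\rho\ge0$ is even and vanishes outside $B(1)$. The matrices there are assembled from a cell average of $\rho$. This average again satisfies \eqref{eq:LNZZ}, with $r_*/2$ in place of $r_*$ \cite[Proposition 4.1]{LNZZ}. Our statements about \eqref{eq:LNZZ} therefore apply to those matrices.

\subsection{Finite element discretization and bond lumping}
Let $\mathcal T_h$ be a finite conforming family of closed simplices, and let $\Omega$ be the interior of their union. Write $h_T$ for the diameter and $r_T$ for the inradius of $T\in\mathcal T_h$. Put $h=\max_Th_T$, and $h(x)=h_T$ for $x$ in the interior of $T$. Our mesh condition is
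\begin{equation}\label{eq:mesh}
h_T\le\tau r_S\quad\text{if $T=S$, or if $T$ and $S$ share a vertex in $\Omega$.}
\end{equation}
Necessarily $\tau\ge2$. For $d\ge2$, this condition follows from the usual shape regularity. Shrinking $T$ towards one of its points gives
\begin{equation}\label{eq:dens}
|T\cap B(x,r)|\ge\tau^{-d}|B(r)|,\qquad x\in T,\quad 0<r\le h_T .
\end{equation}
In particular, at most $\tau^d$ elements share a point.

Let $x_1,\dots,x_N$ be the vertices in $\Omega$, let $\phi_1,\dots,\phi_N$ be their continuous piecewise linear hat functions, and let $V_h^0$ be the span of these functions. We represent the boundary vertices and the exterior by one more node:
\begin{equation*}
\phi_0=1-\sum_{i=1}^N\phi_i\quad\text{on }\R^d,\qquad U_0=0 .
\end{equation*}
A vector $U\in\R^N$ corresponds to $u=\sum_{i=0}^NU_i\phi_i\in V_h^0$. The functions $\phi_0,\dots,\phi_N$ are nonnegative and sum to one, and at most $d+1$ of them are nonzero at any point. The stiffness matrix is $(A_h)_{ij}=a(\phi_j,\phi_i)$, $1\le i,j\le N$. We assume that the discrete problem is uniquely solvable, so that $A_h$ is positive definite.

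Set $\Delta_i(x,y)=\phi_i(x)-\phi_i(y)$. The lumped matrix $L_h$ is the symmetric $N\times N$ matrix defined by
\begin{equation}\label{eq:L}
U^TL_hU=\sum_{0\le i<j\le N}\mu_{ij}(U_i-U_j)^2,\qquad
\mu_{ij}=\int_{\R^d}\int_{\R^d}\gamma\,\min\{\Delta_i^2,\Delta_j^2\}\,dy\,dx .
\end{equation}
It is a graph Laplacian with the row and column of node $0$ removed. Hence it is diagonally dominant and has nonpositive off-diagonal entries. For $i,j\ge1$, the weight $\mu_{ij}$ vanishes whenever the integrand of $(A_h)_{ij}$ does, so $L_h$ fits into the sparsity pattern of $A_h$. Proposition \ref{prop:lower} shows that the weights may be computed with the quadrature nodes of the pair-cell assembly of \cite{LNZZ}.

To state the kernel condition, define for $i\ne j$, $x\in\Omega$ and a Borel function $g\ge0$
\begin{equation}\label{eq:mij}
\lambda_{ij}(x,y)=\min\Bigl\{\phi_i(x),\phi_j(x),\frac{|x-y|}{h(x)}\Bigr\},\qquad
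m_{ij}(g)=\int_\Omega\int_{\R^d}g\,\lambda_{ij}^2\,dy\,dx .
\end{equation}
These quantities vanish unless the nodes $i$ and $j$ are joined by a mesh edge. Thus $m_{ij}(\gamma)$ is a weighted mass of the bonds that start near this edge.

\begin{assumption}[Nondegeneracy at the element scale]\label{ass:kernel}
There are $\theta\in(0,1]$, $\Lambda\ge1$ and a Borel function $\gamma_0:\Omega\times\R^d\to[0,\infty)$, not necessarily symmetric, with the following two properties. For a.e.\ $(x,y)$ and all $0<r\le\min\{h(x),|x-y|\}$,
\begin{equation}\label{eq:thick}
\bigl|\{x'\in B(x,r):\ \gamma(x',y)\ge\gamma_0(x,y)\}\bigr|\ge\theta|B(r)| .
\end{equation}
For all $0\le i<j\le N$,
\begin{equation}\label{eq:mass}
m_{ij}(\gamma)\le\Lambda\,m_{ij}(\gamma_0).
\end{equation}
\end{assumption}

Conditions \eqref{eq:thick} and \eqref{eq:mass} take the place of the lower bound and the mass bound in \eqref{eq:LNZZ}. Lower bounds on sets of positive density are also used, for continuous coercivity estimates, in \cite{CS}. The next proposition gives two criteria that are easier to check.

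\begin{proposition}\label{prop:classes}
Assume \eqref{eq:kernel} and \eqref{eq:mesh}, and let $0<\eta\le1\le M$. Each of the following conditions implies Assumption \ref{ass:kernel}, with $\theta$ and $\Lambda$ depending only on $d$, $\tau$, $\eta$ and $M$.
\begin{itemize}
\item[\rm(K1)] There is a Borel function $k:\R^d\times(0,\infty)\to[0,\infty)$, nonincreasing in its second argument, such that
\begin{equation}\label{eq:K1a}
k(x,|x-y|)\le\gamma(x,y)\le M\bigl(k(x,|x-y|)+k(y,|x-y|)\bigr),\qquad x\ne y,
\end{equation}
and, for a.e.\ $x\in\Omega$ and all $0<r\le h(x)\le t$,
\begin{equation}\label{eq:K1b}
\bigl|\{x'\in B(x,r):\ k(x,Mt)\le Mk(x',t)\}\bigr|\ge\eta|B(r)| .
\end{equation}
\item[\rm(K2)] For each $T\in\mathcal T_h$ there are $b_T\ge0$, $R_T>0$ and a nonempty Borel set $P_T\subset B(R_T)$ such that, with $\varepsilon_T=\min\{h_T,R_T\}$ and $v_T=|P_T+B(\varepsilon_T)|$,
\begin{gather}
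\bigl|\{z\in P_T:\ \gamma(x,x+z)\ge b_T\}\bigr|\ge\eta v_T\quad\text{for a.e. }x\in T,\label{eq:K2a}\\
\int_T\int_{\R^d}\gamma(x,y)\min\{|x-y|,h_T\}^2\,dy\,dx\le Mb_Tv_T\varepsilon_T^2|T| .\label{eq:K2b}
\end{gather}
\end{itemize}
\end{proposition}

The proof is in Section \ref{sec:classes}.

\subsection{Robust preconditioners}
Our preconditioner is any symmetric matrix $B_h$ such that
\begin{equation}\label{eq:solver}
c_BL_h^{-1}\preceq B_h\preceq C_BL_h^{-1}
\end{equation}
with constants $c_B,C_B>0$. The inverse exists by Proposition \ref{prop:lower}. Two known constructions give \eqref{eq:solver} with absolute constants.
\begin{itemize}
\item[(S1)] Let $L$ be a nonsingular, symmetric, diagonally dominant $N\times N$ matrix with nonpositive off-diagonal entries. One can compute in polynomial time a matrix $X$, triangular up to a permutation and with $O(N)$ nonzero entries, such that $e^{-3/4}L\preceq X^TX\preceq e^{3/4}L$; see \cite{LPS} and \cite[Theorem 1.3]{KLPSS}. We apply this to $L_h$ and take $B_h=(X^TX)^{-1}$.
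\item[(S2)] Let $L$ be the Laplacian of a connected weighted graph with $n$ vertices and $m$ edges. A randomized algorithm computes in expected time $O(m\log^3n)$ a matrix $X$, triangular up to a permutation and of the same expected size, such that $\frac12L\preceq X^TX\preceq\frac32L$ with high probability \cite{KS}. We apply this to the graph on the nodes $0,\dots,N$, and let $B_h^{-1}$ be $X^TX$ without the row and column of node $0$. One solve with $X^TX$ applies $B_h$.
\end{itemize}

\begin{theorem}[Contrast and domain robustness]\label{thm:main}
Let \eqref{eq:kernel}, \eqref{eq:mesh} and Assumption \ref{ass:kernel} hold, and let $A_h$ be nonsingular. Then
\begin{equation}\label{eq:main1}
\frac1{2d+1}A_h\preceq L_h\preceq C_*A_h,\qquad C_*=C_d\,\tau^{2d+6}\theta^{-4}\Lambda .
\end{equation}
Every $B_h$ with \eqref{eq:solver} therefore satisfies
\begin{equation}\label{eq:main2}
\sigma\bigl(B_h^{1/2}A_hB_h^{1/2}\bigr)\subset\bigl[c_B/C_*,\ (2d+1)C_B\bigr].
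\end{equation}
In particular, under {\rm(K1)} or {\rm(K2)}, the preconditioner {\rm(S1)} is applied in $O(N)$ operations and gives a condition number bounded in terms of $d$, $\tau$, $\eta$ and $M$ alone.
\end{theorem}

If the medium has bounded contrast and a single, slowly varying length scale, and if the exterior of $\Omega$ is not thin, then a Poisson solver suffices. Let $\delta:\R^d\to(0,\infty)$ satisfy $|\delta(x)-\delta(y)|\le|x-y|$. Suppose that there are $M,\rho_*>0$ and $r_*\in(0,1]$ such that, for a.e.\ $x\in\R^d$,
\begin{equation}\label{eq:var}
\begin{gathered}
\int_{\R^d}\gamma(x,y)\bigl(\delta(x)^2+|x-y|^2\bigr)\,dy\le M,\\
\gamma(x,y)\ge\rho_*\delta(x)^{-d-2}\quad\text{for a.e. }y\in B(x,r_*\delta(x)).
\end{gathered}
\end{equation}
A larger Lipschitz constant can be accommodated by dividing $\delta$ by it. Suppose also that, for some $\eta_\Omega>0$,
\begin{equation}\label{eq:ext}
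|B(x,r)\setminus\Omega|\ge\eta_\Omega|B(r)|,\qquad x\in\partial\Omega,\quad r>0 .
\end{equation}
Let $(K_h)_{ij}=\int_\Omega\nabla\phi_i\cdot\nabla\phi_j$, and let $D_h$ be diagonal with entries $D_i=\int_\Omega\phi_i$. As in \cite{LNZZ}, let $G_h$ be symmetric with $c_GK_h^{-1}\preceq G_h\preceq C_GK_h^{-1}$, where $c_G,C_G>0$. For $\beta>0$, define
\begin{equation}\label{eq:Bloc}
\Bloc=G_h+\beta\diag\bigl(\delta(x_i)^2/D_i\bigr).
\end{equation}

\begin{theorem}[Two-term preconditioner]\label{thm:twoterm}
Let \eqref{eq:kernel}, \eqref{eq:mesh}, \eqref{eq:var} and \eqref{eq:ext} hold, with $\delta$ and $G_h$ as above, and let $0<\beta_-\le\beta\le\beta_+$. Then
\begin{equation*}
\sigma\bigl((\Bloc)^{1/2}A_h(\Bloc)^{1/2}\bigr)\subset[c,C],
\end{equation*}
where $c,C>0$ depend only on $d$, $\tau$, $\eta_\Omega$, $M$, $\rho_*$, $r_*$, $\beta_\pm$, $c_G$ and $C_G$.
\end{theorem}

Every bounded Lipschitz domain satisfies \eqref{eq:ext}, and \eqref{eq:LNZZ} implies \eqref{eq:var} with $M=2M_\rho$. Thus Theorem \ref{thm:twoterm} contains \cite[Theorem 2.2]{LNZZ}, without quasi-uniformity and without a restriction on the size of $\delta$. Both theorems are proved in Section \ref{sec:proofs}.

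\section{Continuous estimates}\label{sec:cont}
We use the Hardy--Littlewood maximal function and its $L^2$ bound \cite[Chapter 2]{Mattila}:
\begin{equation}\label{eq:HL}
\mathcal MF(x)=\sup_{r>0}\frac1{|B(r)|}\int_{B(x,r)}|F|,\qquad
\|\mathcal MF\|_{L^2(\R^d)}\le C_d\|F\|_{L^2(\R^d)} .
\end{equation}
The first lemma is needed for Theorem \ref{thm:main}, and the other two for Theorem \ref{thm:twoterm}.

\begin{lemma}\label{lem:affine}
If $p$ is affine and $E\subset B(x,r)$ is measurable, then
\begin{equation*}
\int_E|p|\ge\frac{|\nabla p|\,|E|^2}{4\omega_{d-1}r^{d-1}} .
\end{equation*}
\end{lemma}
\begin{proof}
We may assume $\nabla p\ne0$. The slab $\{|p|\le t\}$ meets the ball in a set of measure at most $\alpha t$, where $\alpha=2\omega_{d-1}r^{d-1}/|\nabla p|$. Hence $\int_E|p|\ge\int_0^\infty(|E|-\alpha t)_+\,dt=|E|^2/(2\alpha)$.
\end{proof}

\begin{lemma}\label{lem:H1}
Under \eqref{eq:var}, every compactly supported Lipschitz function $w$ on $\R^d$ satisfies $a(w,w)\le C_dM\|\nabla w\|_{L^2(\R^d)}^2$.
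\end{lemma}
\begin{proof}
Put $g=\mathcal M|\nabla w|$. The standard pointwise inequality $|w(x)-w(y)|\le C_d|x-y|(g(x)+g(y))$ holds almost everywhere; see \cite{Hajlasz}. By the symmetry of $\gamma$,
\begin{equation*}
a(w,w)\le C_d\int_{\R^d}g(x)^2\int_{\R^d}\gamma(x,y)|x-y|^2\,dy\,dx .
\end{equation*}
Now use \eqref{eq:var} and \eqref{eq:HL}.
\end{proof}

\begin{lemma}\label{lem:split}
Assume \eqref{eq:var} and \eqref{eq:ext}. For each $u\in L^2(\Omega)$ there is $w\in H_0^1(\Omega)$ such that
\begin{equation*}
\|\nabla w\|_{L^2(\Omega)}^2+\|(u-w)/\delta\|_{L^2(\Omega)}^2\le Ca(u,u),
\end{equation*}
where $C$ depends only on $d$, $\rho_*$, $r_*$ and $\eta_\Omega$.
\end{lemma}
\begin{proof}
We use a Whitney-type partition of unity. Put $\varrho=r_*\delta/12$. Choose a maximal family of points $z_n\in\overline\Omega$ for which the balls $B(z_n,\varrho_n/4)$, $\varrho_n=\varrho(z_n)$, are disjoint. The family is finite. By maximality, each $x\in\overline\Omega$ satisfies, for some $n$,
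\begin{equation*}
|x-z_n|<\tfrac14\bigl(\varrho(x)+\varrho_n\bigr)\le\tfrac12\varrho_n+\tfrac1{48}|x-z_n| .
\end{equation*}
So the balls $B(z_n,\varrho_n)$ cover $\overline\Omega$. On $Q_n=B(z_n,3\varrho_n)$ we have $\frac34\delta(z_n)\le\delta\le\frac54\delta(z_n)$. Balls $Q_n$ with a common point thus have comparable radii, and a volume count bounds their number by $C_d$. On $\overline\Omega$, define
\begin{equation*}
\chi_n(x)=\min\bigl\{1,(2-|x-z_n|/\varrho_n)_+\bigr\},\qquad \psi_n=\chi_n\Big/\sum_m\chi_m .
\end{equation*}
Then $\sum_n\psi_n=1$ and $|\nabla\psi_n|\le C_d/\varrho_n$.

Let $\bar u_n$ be the mean of $u$ over $Q_n$. For $x,y\in Q_n$ we have $|x-y|<r_*\delta(z_n)/2<r_*\delta(x)$. The lower bound in \eqref{eq:var} gives
\begin{equation}\label{eq:en}
\varrho_n^{-2}\|u-\bar u_n\|_{L^2(Q_n)}^2\le C\int_{Q_n}\int_{Q_n}\gamma(x,y)\bigl(u(x)-u(y)\bigr)^2\,dy\,dx .
\end{equation}
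Set $c_n=\bar u_n$ if $\operatorname{dist}(z_n,\partial\Omega)>2\varrho_n$, and $c_n=0$ otherwise. In the second case, $Q_n$ contains a ball of radius $\varrho_n$ centered on $\partial\Omega$. Since $u=0$ outside $\Omega$, \eqref{eq:ext} then yields $3^{-d}\eta_\Omega|Q_n|\bar u_n^2\le\|u-\bar u_n\|_{L^2(Q_n)}^2$. In both cases \eqref{eq:en} therefore holds with $c_n$ in place of $\bar u_n$.

The function $w=\sum_nc_n\psi_n$ is Lipschitz and has compact support in $\Omega$. Moreover,
\begin{equation*}
u-w=\sum_n(u-c_n)\psi_n,\qquad \nabla w=\sum_n(c_n-u)\nabla\psi_n\quad\text{in }\Omega .
\end{equation*}
Summing \eqref{eq:en} over $n$ and using the bounded overlap proves the lemma.
\end{proof}

\section{Discrete estimates}\label{sec:disc}
We begin with the comparison of $A_h$ and $L_h$. We then verify Assumption \ref{ass:kernel} for the two kernel classes and record a stable projection.

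\subsection{Energy estimates for the lumped matrix}
Fix $u\in V_h^0$ with coefficient vector $U$, and put
\begin{equation*}
\ell(x,y)=\sum_{0\le i<j\le N}\min\{\Delta_i^2,\Delta_j^2\}(U_i-U_j)^2 .
\end{equation*}
Then $U^TL_hU=\iint\gamma\ell$. For each pair $(x,y)$, the numbers $\Delta_i$ sum to zero, and at most $2d+2$ of them are nonzero.

\begin{proposition}\label{prop:lower}
For every kernel \eqref{eq:kernel} and every conforming mesh, $A_h\preceq(2d+1)L_h$.

Suppose, in addition, that the region of integration is divided into $2d$-simplices on which $\gamma$ is constant and all $\Delta_i$ are affine, as in \cite[Section 2.2]{LNZZ}. Evaluate \eqref{eq:L} on each simplex by a rule that has positive weights, has its nodes in the simplex, and is exact for quadratics. The resulting matrix $\widetilde L_h$ satisfies $(2d+1)^{-1}A_h\preceq\widetilde L_h\preceq C_dL_h$.
\end{proposition}
\begin{proof}
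Given $(x,y)$, choose $l$ for which $|\Delta_l|$ is largest. The sum $u(x)-u(y)=\sum_{i\ne l}\Delta_i(U_i-U_l)$ has at most $2d+1$ nonzero terms, and $\Delta_i^2=\min\{\Delta_i^2,\Delta_l^2\}$. Hence
\begin{equation*}
\bigl(u(x)-u(y)\bigr)^2\le(2d+1)\,\ell(x,y).
\end{equation*}
Integration gives the first claim. Applying the quadrature rule instead gives the lower bound for $\widetilde L_h$, because the left side is quadratic on each simplex.

For affine functions $p_1,p_2$ on a $2d$-simplex $R$, we have
\begin{equation*}
|R|\min\bigl\{\|p_1\|_{L^\infty(R)}^2,\|p_2\|_{L^\infty(R)}^2\bigr\}\le C_d\int_R\min\{p_1^2,p_2^2\}.
\end{equation*}
Indeed, scaling down the function with the larger norm reduces this to the case where both norms equal one. That case follows by compactness on a reference simplex. Taking $p_1=\Delta_i$ and $p_2=\Delta_j$ shows that each computed weight is at most $C_d\mu_{ij}$.
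\end{proof}

Thus Theorem \ref{thm:main} also holds with $\widetilde L_h$ in place of $L_h$. The opposite inequality rests on the following observation. It involves only patches of interior vertices, which is why the geometry of $\partial\Omega$ plays no role.

\begin{lemma}\label{lem:ball}
Assume \eqref{eq:mesh}. Let $x$ lie in the interior of $T$, let $i\ne j$, and let $0<s\le\min\{\phi_i(x),\phi_j(x)\}$. Put $Q=B(x,sh_T/\tau)$. Then $Q$ is covered by at most $\tau^d$ elements, and
\begin{equation}\label{eq:ball1}
|\phi_l(x')-\phi_l(x)|\le s/2,\qquad x'\in Q,\quad 0\le l\le N .
\end{equation}
Every element $S$ that meets $Q$ satisfies
\begin{equation}\label{eq:ball2}
|U_i-U_j|\le\tau h_T\,\bigl|\nabla(u|_S)\bigr| .
\end{equation}
\end{lemma}
\begin{proof}
One of the two indices is nonzero, say $i$. Then $x_i$ is a vertex of $T$. On any element $S$ with vertex $x_i$, each $\phi_l$ is affine with values in $[0,1]$, so
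\begin{equation*}
|\nabla\phi_l|\le\frac1{2r_S}\le\frac{\tau}{2h_T}\quad\text{on }S .
\end{equation*}
For $l=i$ this is a Lipschitz bound on all of $\R^d$, and it gives $\phi_i\ge s/2$ on $Q$. Hence $Q$ lies in the patch of $x_i$, which has at most $\tau^d$ elements. The gradient bound therefore holds throughout $Q$ for every $l$, and \eqref{eq:ball1} follows.

In particular, $\phi_i$ and $\phi_j$ are positive on $Q$. An element $S$ that meets $Q$ thus has a vertex where $u=U_i$ and a vertex where $u=U_j$. If $j=0$, the latter is a boundary vertex. Since $h_S\le\tau r_T\le\tau h_T$, we obtain \eqref{eq:ball2}.
\end{proof}

Next, let
\begin{equation*}
q(x,y)=\sum_{0\le i<j\le N}\lambda_{ij}(x,y)^2(U_i-U_j)^2\quad\text{for }x\in\Omega,
\end{equation*}
and let $q(x,y)=0$ for $x\notin\Omega$. By \eqref{eq:mij},
\begin{equation}\label{eq:q}
\iint g\,q\,dy\,dx=\sum_{0\le i<j\le N}m_{ij}(g)(U_i-U_j)^2 .
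\end{equation}

\begin{lemma}\label{lem:upper}
Under \eqref{eq:kernel} and \eqref{eq:mesh},
\begin{equation*}
U^TL_hU\le4(2d+1)\Bigl(a(u,u)+3d\tau^2\sum_{i<j}m_{ij}(\gamma)(U_i-U_j)^2\Bigr).
\end{equation*}
\end{lemma}
\begin{proof}
Take $x$ and $y$ outside the element boundaries. We claim that
\begin{equation}\label{eq:plus}
\sum_{i:\,\Delta_i>0}\Delta_i^2\bigl(U_i-u(x)\bigr)^2\le2d\tau^2q(x,y).
\end{equation}
If $x\notin\Omega$, only $i=0$ can occur, and $U_0=u(x)=0$. Let $x\in\Omega$ and $\Delta_i>0$. Then
\begin{equation}\label{eq:expand}
\Delta_i\bigl(U_i-u(x)\bigr)=\sum_{j\ne i}\Delta_i\phi_j(x)(U_i-U_j),
\end{equation}
and there are at most $d$ nonzero terms. Fix $j\ne i$ with $\phi_j(x)>0$ and put $s=\Delta_i\phi_j(x)$. Since $\Delta_i\le\phi_i(x)$, we have $s\le\min\{\phi_i(x),\phi_j(x)\}$. Since $\phi_i(x)-\phi_i(y)\ge s$, \eqref{eq:ball1} shows that $|x-y|\ge sh(x)/\tau$. Therefore $s\le\tau\lambda_{ij}(x,y)$. Applying the Cauchy--Schwarz inequality to \eqref{eq:expand} and summing over $i$ proves \eqref{eq:plus}.

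Now exchange $x$ and $y$ in \eqref{eq:plus}. As $\sum_{\Delta_i<0}\Delta_i^2\le\sum_i\phi_i(y)^2\le1$, we get
\begin{equation*}
\sum_{i:\,\Delta_i<0}\Delta_i^2\bigl(U_i-u(x)\bigr)^2\le4d\tau^2q(y,x)+2\bigl(u(x)-u(y)\bigr)^2 .
\end{equation*}
Each index occurs in at most $2d+1$ nonzero terms of $\ell$. Using $(U_i-U_j)^2\le2(U_i-u(x))^2+2(U_j-u(x))^2$, we conclude that
\begin{align*}
\ell(x,y)&\le2(2d+1)\sum_i\Delta_i^2\bigl(U_i-u(x)\bigr)^2\\
&\le4(2d+1)\Bigl(\bigl(u(x)-u(y)\bigr)^2+d\tau^2q(x,y)+2d\tau^2q(y,x)\Bigr).
\end{align*}
Multiply by the symmetric kernel $\gamma$, integrate, and use \eqref{eq:q}.
\end{proof}

The next lemma bounds the edge terms by the nonlocal energy. No upper bound on $\gamma$ enters.

\begin{lemma}\label{lem:max}
Assume \eqref{eq:kernel} and \eqref{eq:mesh}, and let $\gamma_0$ satisfy \eqref{eq:thick}. Then
\begin{equation*}
\sum_{i<j}m_{ij}(\gamma_0)(U_i-U_j)^2\le C_d\,\tau^{2d+4}\theta^{-4}\,a(u,u).
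\end{equation*}
\end{lemma}
\begin{proof}
For $y\in\R^d$, define $F_y(x')=\gamma(x',y)^{1/2}|u(x')-u(y)|$. Let $(x,y)$ be a pair for which \eqref{eq:thick} holds, with $x$ in the interior of $T$. Suppose that $s=\lambda_{ij}(x,y)>0$. The radius $r=sh_T/\tau$ is at most $\min\{h_T,|x-y|\}$. Hence the set
\begin{equation*}
E=\{x'\in B(x,r):\ \gamma(x',y)\ge\gamma_0(x,y)\}
\end{equation*}
has measure at least $\theta\omega_dr^d$. By Lemma \ref{lem:ball}, at most $\tau^d$ elements $S$ cover $E$, so $\sum_S|E\cap S|^2\ge\tau^{-d}|E|^2$. On each of them, $u-u(y)$ is affine and satisfies \eqref{eq:ball2}. Lemma \ref{lem:affine} gives
\begin{equation*}
\frac1{|B(r)|}\int_E|u(x')-u(y)|\,dx'
\ge\frac{|U_i-U_j|}{\tau h_T}\,\frac{\sum_S|E\cap S|^2}{4\omega_{d-1}\omega_dr^{2d-1}}
\ge\frac{\omega_d\,\theta^2}{4\omega_{d-1}\tau^{d+2}}\,s\,|U_i-U_j| .
\end{equation*}
By the definition of $E$, the left side multiplied by $\gamma_0(x,y)^{1/2}$ is at most $\mathcal MF_y(x)$. At most $d(d+1)/2$ pairs contribute to $q(x,y)$, and therefore
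\begin{equation*}
\gamma_0(x,y)\,q(x,y)\le C_d\,\tau^{2d+4}\theta^{-4}\bigl(\mathcal MF_y(x)\bigr)^2\quad\text{a.e.}
\end{equation*}
Integrate in $x$ and apply \eqref{eq:HL} for fixed $y$. Then integrate in $y$. Since $\int\|F_y\|_{L^2(\R^d)}^2\,dy=a(u,u)$, the result follows from \eqref{eq:q}.
\end{proof}

\subsection{The two kernel classes}\label{sec:classes}
We now prove Proposition \ref{prop:classes}. Only elements $T$ on which neither $\phi_i$ nor $\phi_j$ vanishes identically contribute to $m_{ij}$. On such an element, $\phi_i$ and $\phi_j$ are bounded below by the smallest barycentric coordinate.

\begin{proof}[Proof under {\rm(K1)}]
Let $\gamma_0=\max\{\gamma_1,\gamma_2\}$, where
\begin{equation*}
\gamma_1(x,y)=k(y,|x-y|),\qquad
\gamma_2(x,y)=M^{-1}k(x,2M|x-y|)\,\mathbf 1_{\{2|x-y|\ge h(x)\}} .
\end{equation*}
Take $0<r\le\min\{h(x),|x-y|\}$. The set $B(x,r)\cap B(y,|x-y|)$ contains a ball of radius $r/2$. On this set, $\gamma(\cdot,y)\ge\gamma_1(x,y)$ by symmetry, \eqref{eq:K1a} and monotonicity. If $t=2|x-y|\ge h(x)$, every point $x'$ of the set in \eqref{eq:K1b} has $0<|x'-y|\le t$. Thus $\gamma(x',y)\ge k(x',t)\ge\gamma_2(x,y)$. This proves \eqref{eq:thick} with $\theta=\min\{2^{-d},\eta\}$.

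To prove \eqref{eq:mass}, split $k(x,|x-y|)=\gamma_{\rm far}+\gamma_{\rm near}$ according to whether $|x-y|\ge Mh(x)$ or not. Then $\gamma\le M(\gamma_1+\gamma_{\rm far}+\gamma_{\rm near})$. Where $2|x-y|\ge h(x)$, we have $\lambda_{ij}\ge\frac12\min\{\phi_i(x),\phi_j(x)\}$. A dilation by $2M$ in the variable $y-x$ therefore gives
\begin{equation*}
m_{ij}(\gamma_{\rm far})\le\int_\Omega\min\{\phi_i,\phi_j\}^2\int_{|z|\ge Mh(x)}k(x,|z|)\,dz\,dx\le4M(2M)^d\,m_{ij}(\gamma_2).
\end{equation*}

The contribution of an element $T$ to $m_{ij}(\gamma_{\rm near})$ is at most
\begin{equation*}
I_T=h_T^{-2}\int_T\int_{|z|<Mh_T}k(y,|z|)\,|z|^2\,dz\,dy .
\end{equation*}
We bound $I_T$ by the contribution of the same element to $m_{ij}(\gamma_1)$. Let $Q$ be the ball of radius $r_T/2$ about the incenter of $T$. All barycentric coordinates are at least $1/(2\tau)$ on $Q$. For $y\in T$, let $\Gamma_y\subset T$ be the convex hull of $y$ and $Q$. A point $x=y+t(p-y)$ with $p\in Q$ and $0\le t\le1$ has barycentric coordinates at least $t/(2\tau)$, and $|x-y|\le th_T$. Hence
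\begin{equation}\label{eq:cone}
\lambda_{ij}(x,y)\ge\frac{|x-y|}{2\tau h_T},\qquad x\in\Gamma_y .
\end{equation}
Let $\alpha$ be the fraction of directions in which $\Gamma_y$ extends from $y$ to a distance of at least $h_T/(4\tau)$. Then
\begin{equation*}
\omega_dh_T^d(2\tau)^{-d}\le|Q|\le|\Gamma_y|\le\omega_dh_T^d\bigl(\alpha+(4\tau)^{-d}\bigr),
\end{equation*}
so $\alpha\ge(4\tau)^{-d}$. By monotonicity and a change of scale,
\begin{equation*}
\int_0^{Mh_T}k(y,t)\,t^{d+1}\,dt\le(4\tau M)^{d+2}\int_0^{h_T/(4\tau)}k(y,t)\,t^{d+1}\,dt .
\end{equation*}
Using \eqref{eq:cone} and polar coordinates about $y$, we obtain
\begin{equation*}
I_T\le(2\tau)^2(4\tau)^d(4\tau M)^{d+2}\int_T\int_{\Gamma_y}\gamma_1(x,y)\lambda_{ij}(x,y)^2\,dx\,dy .
\end{equation*}
Summation over the contributing elements gives $m_{ij}(\gamma_{\rm near})\le Cm_{ij}(\gamma_1)$, with $C$ depending only on $d$, $\tau$ and $M$. This proves \eqref{eq:mass}.
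\end{proof}

\begin{proof}[Proof under {\rm(K2)}]
We define $\gamma_0(x,y)$ separately for $x$ in each element $T$. Let
\begin{equation*}
E=\{(x,y):\ x\in T,\ y-x\in P_T,\ \gamma(x,y)\ge b_T\},\qquad E^y=\{x:(x,y)\in E\}.
\end{equation*}
Given $\theta$, let $E_*$ be the set of pairs $(x,y)\in E$ such that $|E^y\cap B(x,r)|<\theta|B(r)|$ for some $r\le\varepsilon_T$. It is a Borel set, since rational radii suffice. Put $\gamma_0=b_T\mathbf 1_{E\setminus E_*}$. On $E$ we have $\min\{h_T,|x-y|\}\le\varepsilon_T$, so \eqref{eq:thick} holds.

By the Besicovitch covering theorem \cite[Chapter 2]{Mattila}, each slice $E_*^y$ is covered by countably many of the balls in its definition, with overlap at most a number $N_d$ that depends only on $d$. These balls lie in
\begin{equation*}
W^y=\{x'\in T+B(h_T):\ y-x'\in P_T+B(\varepsilon_T)\}.
\end{equation*}
Hence $|E_*^y|\le N_d\theta|W^y|$. Integration in $y$ gives
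\begin{equation*}
|E_*|\le N_d\theta\,|T+B(h_T)|\,v_T\le N_d\theta(2\tau)^d|T|v_T .
\end{equation*}
Choose $\theta$ so that $N_d\theta(2\tau)^d=2^{-d-2}\eta$.

Let $T'$ be the image of $T$ under the homothety of ratio $1/2$ about its barycenter. Then $|T'|=2^{-d}|T|$, and all barycentric coordinates of $T$ are at least $1/(2d+2)$ on $T'$. Put $\alpha=(\eta/2)^{1/d}$, so that $|B(\alpha\varepsilon_T)|\le\eta v_T/2$. By \eqref{eq:K2a}, the pairs in $E$ with $x\in T'$ and $|x-y|\ge\alpha\varepsilon_T$ form a set of measure at least $2^{-d-1}\eta|T|v_T$. At least half of this measure lies outside $E_*$. On these pairs, $\lambda_{ij}\ge\alpha\varepsilon_T/((2d+2)h_T)$ if $T$ contributes to $m_{ij}$. The contribution of $T$ to $m_{ij}(\gamma_0)$ is thus at least
\begin{equation*}
\frac{2^{-d-2}\eta\,\alpha^2}{(2d+2)^2}\cdot\frac{b_Tv_T\varepsilon_T^2|T|}{h_T^2}.
\end{equation*}
By \eqref{eq:K2b}, its contribution to $m_{ij}(\gamma)$ is at most $Mb_Tv_T\varepsilon_T^2|T|/h_T^2$. This proves \eqref{eq:mass}.
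\end{proof}

\subsection{A stable projection}
For Theorem \ref{thm:twoterm} we use a variant of the Scott--Zhang operator \cite{SZ}. For each $i\ge1$, fix an element $T_i$ containing $x_i$. Given $w\in L^2(\Omega)$, let $W_i$ be the value at $x_i$ of the $L^2(T_i)$-projection of $w$ onto the affine functions. Then $\Pi_hw=\sum_{i=1}^NW_i\phi_i$ defines a linear projection onto $V_h^0$. We recall the stability proof to show that its constants do not involve $\Omega$.

\begin{lemma}\label{lem:SZ}
Under \eqref{eq:mesh}, there is $C$, depending only on $d$ and $\tau$, such that for all $w\in H_0^1(\Omega)$,
\begin{equation*}
D_iW_i^2\le C\|w\|_{L^2(T_i)}^2,\qquad \|\nabla\Pi_hw\|_{L^2(\Omega)}\le C\|\nabla w\|_{L^2(\Omega)} .
\end{equation*}
\end{lemma}
\begin{proof}
The first bound follows by scaling, since $D_i\le C|T_i|$. For the second, fix an element $T$ and a vertex $p$ of $T$. Let $\mathcal P$ consist of the elements that can be reached from $T$ by crossing $(d-1)$-faces containing $p$. There are at most $\tau^d$ of them, and their diameters are comparable. If $p=x_i$, then $T_i\in\mathcal P$. If $p\in\partial\Omega$, then some element of $\mathcal P$ has a face in $\partial\Omega$, because otherwise $\mathcal P$ would cover a neighborhood of $p$. The trace of $w$ vanishes on that face.

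By the scaled trace and Poincar\'e inequalities, the mean $\bar w_S$ of $w$ over an element $S$ differs from its mean over any face of $S$ by at most $Ch_S^{1-d/2}\|\nabla w\|_{L^2(S)}$. The same bound holds for $|W_i-\bar w_S|$ when $S=T_i$. Following a chain in $\mathcal P$, we get in both cases
\begin{equation*}
|\Pi_hw(p)-\bar w_T|^2\le Ch_T^{2-d}\sum_{S\in\mathcal P}\|\nabla w\|_{L^2(S)}^2 .
\end{equation*}
Finally, $\|\nabla\Pi_hw\|_{L^2(T)}^2\le Ch_T^{d-2}\sum_p|\Pi_hw(p)-\bar w_T|^2$. We sum over $T$ and note that each $S$ occurs for at most $(d+1)\tau^d$ pairs $(T,p)$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:twoterm}}\label{sec:proofs}
\begin{proof}[Proof of Theorem \ref{thm:main}]
The first inequality in \eqref{eq:main1} is Proposition \ref{prop:lower}. Lemma \ref{lem:upper}, \eqref{eq:mass} and Lemma \ref{lem:max} give
\begin{align*}
U^TL_hU&\le4(2d+1)\Bigl(a(u,u)+3d\tau^2\Lambda\sum_{i<j}m_{ij}(\gamma_0)(U_i-U_j)^2\Bigr)\\
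&\le C_d\,\tau^{2d+6}\theta^{-4}\Lambda\;U^TA_hU,
\end{align*}
which is the second. By \eqref{eq:solver}, $c_BB_h^{-1}\preceq L_h\preceq C_BB_h^{-1}$. Hence
\begin{equation*}
\frac{c_B}{C_*}B_h^{-1}\preceq A_h\preceq(2d+1)C_BB_h^{-1},
\end{equation*}
which is \eqref{eq:main2}. The last assertion follows from Proposition \ref{prop:classes} and (S1).
\end{proof}

\begin{remark}
Both $A_h$ and $L_h$ are linear in $\gamma$. So \eqref{eq:main1} also holds for any sum of kernels that satisfy Assumption \ref{ass:kernel} with common constants. Moreover, if \eqref{eq:thick} holds but \eqref{eq:mass} fails for $n$ pairs $(i,j)$, the proof applies to all vectors with $U_i=U_j$ for those pairs. By the min--max principle, at most $n$ eigenvalues then lie outside the interval in \eqref{eq:main2}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:twoterm}]
Here $C$ depends only on the quantities listed in the theorem. Let $h_i$ be the largest diameter of an element containing $x_i$, and put
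\begin{equation*}
\delta_i=\delta(x_i),\qquad E_h=\diag\bigl((\delta_i+h_i)^2/D_i\bigr),\qquad H_h=(K_h^{-1}+E_h)^{-1}.
\end{equation*}
As in \cite[Lemma 4.3]{LNZZ}, minimizing a quadratic function shows that
\begin{equation}\label{eq:H}
U^TH_hU=\min_{W\in\R^N}\bigl\{W^TK_hW+(U-W)^TE_h^{-1}(U-W)\bigr\}.
\end{equation}

Lemma \ref{lem:H1} gives $A_h\preceq CK_h$. In particular, $(A_h)_{ii}\le C(K_h)_{ii}\le CD_i/h_i^2$. If $\delta_i\ge2h_i$, then $\delta\ge\delta_i/2$ on the support of $\phi_i$, and \eqref{eq:var} yields
\begin{equation*}
(A_h)_{ii}\le4\int_\Omega\phi_i(x)^2\int_{\R^d}\gamma(x,y)\,dy\,dx\le16MD_i/\delta_i^2 .
\end{equation*}
Thus $(A_h)_{ii}\le CD_i/(\delta_i+h_i)^2$ in all cases. At most $2d+2$ of the $\Delta_i$ are nonzero at any pair, so $A_h\preceq(2d+2)\diag(A_h)\preceq CE_h^{-1}$. Splitting $U=W+(U-W)$ and using \eqref{eq:H}, we obtain $A_h\preceq CH_h$.

Conversely, let $u\in V_h^0$, take $w$ from Lemma \ref{lem:split}, and let $W$ be the coefficient vector of $\Pi_hw$. Then $U-W$ is the coefficient vector of $\Pi_h(u-w)$. Since $\delta\le\delta_i+h_i$ on $T_i$, Lemma \ref{lem:SZ} gives
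\begin{equation*}
U^TH_hU\le C\|\nabla w\|_{L^2(\Omega)}^2+C\sum_{i=1}^N\|(u-w)/\delta\|_{L^2(T_i)}^2\le Ca(u,u).
\end{equation*}
The last step uses that each element equals $T_i$ for at most $d+1$ indices. Hence $H_h\preceq CA_h$.

It remains to remove $h_i$ from $E_h$. We have $K_h\preceq(d+1)\diag(K_h)\preceq C\diag(D_i/h_i^2)$, and so $\diag(h_i^2/D_i)\preceq CK_h^{-1}$. Therefore $H_h^{-1}$ is spectrally equivalent to $K_h^{-1}+\diag(\delta_i^2/D_i)$, and hence to $\Bloc$.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Admissible kernels}\label{sec:kernels}
All kernels in this subsection are assumed to satisfy \eqref{eq:kernel}.

\emph{Scaled convolution kernels.} Consider \eqref{eq:LNZZ}, with the lower bound weakened to $|\{\rho\ge\rho_*\}|\ge\eta_*\omega_d$ for some $\eta_*>0$. Take $R_T=\delta$, $P_T=B(\delta)$ and $b_T=\rho_*\delta^{-d-2}$. Then $\omega_d\delta^d\le v_T\le2^d\omega_d\delta^d$, and (K2) holds with
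\begin{equation*}
\eta=2^{-d}\eta_*,\qquad M=\max\{1,M_\rho/(\rho_*\omega_d)\}.
\end{equation*}
Theorem \ref{thm:main} thus covers the matrices of \cite{LNZZ} for all $\delta>0$, with bounds independent of $\Omega$. The profile $\rho$ may vanish near the origin.

\emph{Anisotropic neighborhoods.} Let $\gamma(x,y)=b\,\mathbf 1_P(y-x)$, where $b>0$ and $P=-P$ is a bounded open convex set containing $B(h)$. With $P_T=P$ and $b_T=b$, we have $|P|\le v_T\le2^d|P|$. So (K2) holds with $\eta=2^{-d}$ and $M=1$, whatever the orientation and aspect ratio of $P$.

\emph{Multiphase media.} Divide $\R^d$ into countably many Borel sets $\Sigma_n$ such that
\begin{equation}\label{eq:phases}
|\Sigma_n\cap B(x,r)|\ge\eta|B(r)|\quad\text{for a.e. }x\in\Sigma_n\cap\Omega\text{ and all }0<r\le h(x).
\end{equation}
Let $k(x,t)=k_n(t)$ on $\Sigma_n$, where the $k_n\ge0$ are arbitrary nonincreasing functions, and put
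\begin{equation}\label{eq:dual}
\gamma(x,y)=k(x,|x-y|)+k(y,|x-y|).
\end{equation}
This is the type of symmetrization used in dual-horizon models \cite{RZCR}. Then (K1) holds with $M=1$. For example, one may take
\begin{equation*}
k_n(t)=b_n\,t^{-d-2s_n}\mathbf 1_{\{t<\delta_n\}},\qquad b_n>0,\quad -d/2\le s_n<1,\quad \delta_n>0,
\end{equation*}
with no relation between the parameters of different phases. If the phases are unions of elements inside $\Omega$, then \eqref{eq:dens} gives $\eta=\tau^{-d}$, and the constants in \eqref{eq:main1} depend only on $d$ and $\tau$. Finitely many fixed Lipschitz phases also satisfy \eqref{eq:phases}, with $\eta$ independent of how their interfaces cut the mesh.

\emph{Vanishing horizons.} In \eqref{eq:dual}, let $k(x,t)=\delta(x)^{-d-2}\rho_n(t/\delta(x))$ on $\Sigma_n$, with $k=0$ where $\delta=0$. Here $\rho_n\ge0$ is nonincreasing and vanishes on $(1,\infty)$, and $\delta\ge0$ has Lipschitz constant $L$ on each phase. Then (K1) holds with $M=\max\{2L,2^{d+2}\}$. Indeed, if $x\in\Sigma_n$ and $k(x,Mt)>0$, then $Mt\le\delta(x)$. Every $x'\in\Sigma_n\cap B(x,t)$ therefore has $|\delta(x')-\delta(x)|\le\delta(x)/2$, and
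\begin{equation*}
k(x',t)\ge\bigl(\tfrac32\delta(x)\bigr)^{-d-2}\rho_n\bigl(2t/\delta(x)\bigr)\ge M^{-1}k(x,Mt).
\end{equation*}

\subsection{Domain dependence of the two-term preconditioner}
Let $n\ge2$ be an integer, $\delta=1/n$ and $\varepsilon=\delta^2$. Consider the Lipschitz polygon and the kernel
\begin{equation*}
\Omega=(-2,2)^2\setminus\bigl([0,\varepsilon]\times[-1,1]\bigr),\qquad
\gamma(x,y)=\delta^{-4}\mathbf 1_{\{|x-y|<\delta\}} .
\end{equation*}
We use the uniform mesh of right triangles with legs $\varepsilon$. The bounds of Theorem \ref{thm:main} are independent of $n$ for this family.

\begin{proposition}
For this family and fixed $\beta$, $c_G$, $C_G$, the condition number of $(\Bloc)^{1/2}A_h(\Bloc)^{1/2}$ is at least $c/\delta$, with $c>0$ independent of $n$.
\end{proposition}
\begin{proof}
Up to fixed factors, we may take $G_h=K_h^{-1}$ and $\beta=1$. Fix $\chi\in C_c^\infty((-2,2)^2)$ with $\chi=1$ on $[-1,1]^2$, and let $\chi_h$ be its nodal interpolant on the mesh of the full square. Define $u\in V_h^0$ by setting the nodal values on the slit to zero. The function $u-\chi_h$ is bounded by one and supported in a set of area $O(\varepsilon)$. By Lemma \ref{lem:H1},
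\begin{equation*}
a(u,u)\le2a(\chi_h,\chi_h)+8\pi\delta^{-2}\|u-\chi_h\|_{L^2(\R^2)}^2\le C .
\end{equation*}
On the strip $S=(-\delta,0)\times(-1,1)$ we have $\|u\|_{L^2(S)}^2\ge2(\delta-\varepsilon)\ge\delta$. Every $w\in V_h^0$ vanishes on the right side of $S$, so $\|w\|_{L^2(S)}\le\delta\|\nabla w\|_{L^2(S)}$. It follows that
\begin{equation*}
\|\nabla w\|_{L^2(\Omega)}^2+\delta^{-2}\|u-w\|_{L^2(\Omega)}^2\ge\frac1{2\delta}.
\end{equation*}
By convexity, $\|u-w\|_{L^2(\Omega)}^2\le(U-W)^TD_h(U-W)$. Identity \eqref{eq:H}, with $\delta^2D_h^{-1}$ in place of $E_h$, gives $U^T(\Bloc)^{-1}U\ge1/(2\delta)$. The smallest eigenvalue is therefore at most $C\delta$.

The support of $\phi_i$ has area at most $4\varepsilon^2\le\delta^2$, and $\|\phi_i\|_{L^2}^2=D_i/2$. Counting only the bonds that leave this support, we get $(A_h)_{ii}\ge(\pi-1)\delta^{-2}D_i$. Since $(\Bloc)^{-1}\preceq\delta^{-2}D_h$, the largest eigenvalue is at least $\pi-1$.
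\end{proof}

\subsection{Dependence on the mass constant}
A condition on the kernel is needed in \eqref{eq:main1}, and the factor $\Lambda$ has the right order. To see this, fix a mesh with an edge that joins two interior vertices $x_i$ and $x_j$, and let $p$ be the midpoint of this edge. For large $n$, choose $\delta$ with $|B(\delta)|=n$, put $Q=B(p,n^{-1/2})$, and define
\begin{equation*}
b=1+\frac n{|Q|}\mathbf 1_Q,\qquad
\gamma(x,y)=\frac{b(x)+b(y)}n\,\mathbf 1_{\{|x-y|<\delta\}} .
\end{equation*}

\begin{proposition}
For large $n$, this kernel satisfies Assumption \ref{ass:kernel} with $\theta=2^{-d}$ and $\Lambda\le Cn$. For every symmetric positive definite matrix $Y$ with nonpositive off-diagonal entries, the condition number of $Y^{-1/2}A_hY^{-1/2}$ is at least $cn$. The constants $c,C>0$ depend only on the fixed mesh.
\end{proposition}
\begin{proof}
The function $\gamma_0=n^{-1}\mathbf 1_{\{|x-y|<\delta\}}$ satisfies \eqref{eq:thick} with $\theta=2^{-d}$, by the argument used for $\gamma_1$ in Section \ref{sec:classes}. For nodes $l,l'$ joined by a mesh edge, $m_{ll'}(\gamma_0)$ tends to $\int_\Omega\min\{\phi_l,\phi_{l'}\}^2>0$ as $n\to\infty$. Moreover, $m_{ll'}(\gamma)\le\int_\Omega\int_{\R^d}\gamma\le n+3|\Omega|$. This gives $\Lambda\le Cn$.

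Let $u=\phi_i-\phi_j$ and $v=\phi_i+\phi_j$, with coefficient vectors $U$ and $V$. Since $u(p)=0$ and $v(p)=1$, we have $u^2\le C/n$ and $v\ge1/2$ on $Q$ for large $n$. By symmetry,
\begin{equation*}
a(u,u)=\frac2n\int_{\R^d}b(x)\int_{B(x,\delta)}\bigl(u(x)-u(y)\bigr)^2\,dy\,dx
\le12\|u\|_{L^2(\Omega)}^2+4n\sup_Qu^2\le C .
\end{equation*}
In the same formula for $v$, the pairs with $x\in Q$ and $y\notin\Omega$ give $a(v,v)\ge(n-|\Omega|)/2$. On the other hand, $Y_{ij}\le0$ implies $V^TYV\le U^TYU$. The Rayleigh quotients of $V$ and $U$ thus differ by a factor of at least $a(v,v)/a(u,u)\ge cn$.
\end{proof}

\section{Conclusions}\label{sec:concl}
For linear elements on shape-regular meshes and kernels satisfying Assumption \ref{ass:kernel}, bond lumping gives a graph Laplacian that is spectrally equivalent to the nonlocal stiffness matrix. The resulting preconditioner is robust with respect to the domain and the mesh grading. For the multiphase kernels of Section \ref{sec:kernels}, it is also robust with respect to all jumps of horizon, order and conductivity. Under \eqref{eq:var} and \eqref{eq:ext}, the simpler two-term preconditioner of \cite{LNZZ} is sufficient.

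The graph preconditioner needs a factorization. The cited setup bound is only polynomial for the factorization of size $O(N)$, while the nearly linear setup is randomized and gives a larger factor. The analysis is restricted to scalar problems and continuous linear elements. We have not optimized the constants or carried out numerical experiments.

\end{document}
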